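\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bT}{\bar{\Theta}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Price of Unobserved Objectives: Minimax Rates for Inverse Linear Programming with Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples are needed to learn good decisions for a linear program when the data record optimal solutions but not objective vectors. The program has $n$ nonnegative variables and $m$ equality constraints. Its objective is a linear function of $d$ covariates, of norm at most $\bT$, plus log-concave noise with a known positive density and level $\sigma$. We show that the minimax sample complexity of coming within $\epsilon$ of the best policy is
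\[
d\left(\frac{\bT}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\,\min\Big\{\chi,\frac{\sigma}{\epsilon}\Big\}^{q-2}\right),
\qquad q=\max\big\{2,\ \min\{m,n-m\}-1\big\},
\]
where $\chi\le\infty$ bounds a condition number of the reduced costs. The result holds up to a logarithm and factors that depend only on $n$ and the shape of the noise. When the objectives are observed, the same expression with $q=2$ suffices. Inverse linear programming therefore attains the usual rate of contextual linear programming without a condition on the dual exactly when $\min\{m,n-m\}\le3$. Otherwise its worst-case rate with $T$ samples is $(d/T)^{1/q}$. The optimal rate is attained offline by two convex programs, and online against adversarial constraints and covariates. No separability, nondegeneracy or identifiability condition is needed.
\end{abstract}

\section{Introduction}

In the predict-then-optimize problem, a decision maker faces an optimization problem whose objective is unknown but can be predicted from covariates. \citet{sun2023} showed that the predictor can be trained from past optimal solutions alone, through the optimality condition of the downstream linear program (LP). This places contextual LP and inverse LP in one framework, and it leaves two questions open. First, they argue that the inverse problem is harder because a solution carries less information than an objective vector, but they do not quantify the gap. Second, when the covariates do not determine the optimal solution, their guarantees concern a surrogate loss and not the cost of the prescribed decision. They conjecture that bounding this cost for their method requires more structure on the dual LP. We take up both questions for all learning methods at once, and settle them under additive log-concave noise by finding the minimax rate.

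We first describe the problem and the related work. The downstream problem is
\begin{equation}\label{lp}
\mathrm{LP}(c,A,b)\coloneqq\min\ c^\top x\quad\text{s.t. } Ax=b,\ x\ge0,
\end{equation}
with $A\in\R^{m\times n}$. We write $X$ for its feasible region and $x^*(c)$ for an optimal vertex, which is unique for almost every $c$ when $X$ is nonempty and bounded. The objective is related to a covariate vector $z\in\R^d$ by the random utility model \citep{mcfadden1974}
\begin{equation}\label{model}
c=\Theta^*z+\sigma\xi,
\end{equation}
where $\xi$ is mean-zero noise, independent of $(A,b,z)$.

\medskip
\textbf{Contextual LP and inverse LP}

In contextual LP, the learner receives $T$ i.i.d.\ samples $(c_t,A_t,b_t,z_t)$. In inverse LP, it receives only
\[
\mathcal D_{\mathrm{inv}}(T)=\{(x_t^*,A_t,b_t,z_t)\}_{t=1}^T,
\]
where $x_t^*$ solves $\mathrm{LP}(c_t,A_t,b_t)$. In both problems it outputs a policy $\hat x$ that maps a new $(A,b,z)$ to a point of $X$. The policy is judged by its \emph{estimate loss} $l_{\mathrm{est}}(\hat x)=\E[c^\top\hat x-c^\top x^*(c)]$. Let
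\[
R_\theta(x)\coloneqq\theta^\top x-\min_{x'\in X}\theta^\top x'
\]
be the suboptimality of $x$ under $\theta$. The best policy solves the LP with the mean objective $\Theta^*z$, so the excess estimate loss is
\[
\mathcal E(\hat x)\coloneqq l_{\mathrm{est}}(\hat x)-\min_{\hat x'}l_{\mathrm{est}}(\hat x')=\E\big[R_{\Theta^*z}(\hat x(A,b,z))\big].
\]
Imitating the distribution of the observed solutions does not make $\mathcal E$ small. Those solutions respond to noise that the learner cannot see, and they may almost never coincide with the learner's best decision.

\medskip
\textbf{Learning from observed objectives}

Contextual LP \citep{elmachtoub2022} admits excess loss of order $T^{-1/2}$ for every polytope, with faster rates under a margin condition \citep{elbalghiti2019,hu2022}. \citet{yang2026} characterize the local minimax rates of the context-free problem. These results use the observed objective vectors.

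\medskip
\textbf{Learning from noiseless solutions}

When $\sigma=0$, inverse optimization \citep{ahuja2001} is now well understood. \citet{fatemi2026} prove tight generalization bounds of order $1/T$. The online problem of \citet{barmann2017} has optimal regret independent of the horizon \citep{sakaue2026a,gupta2026}. Robust versions bound the regret in terms of the cumulative suboptimality of the observed solutions \citep{sakaue2025,sakaue2026b}. Under \eqref{model} that quantity is typically linear in $T$, so these bounds do not give $\mathcal E\to0$.

\medskip
\textbf{Learning from noisy solutions}

\citet{aswani2018} and \citet{li2025} analyze mean-zero noise added to the solution, in which case the average observation is the right decision. \citet{sun2023} and \citet{mishra2024} allow general data and bound surrogate losses. For the context-free version of \eqref{model}, \citet{berthet2020} prove asymptotic normality with a covariance that depends on the polytope. An optimal solution can also be viewed as a coarse observation of $c$, namely a convex set that contains it. \citet{fotakis2021} and \citet{kalavasis2026} estimate a Gaussian mean from such observations, at rates governed by an information-preservation parameter. This parameter can be arbitrarily small or zero for an LP, so we do not try to estimate $\Theta^*$. We are not aware of an earlier bound on $\mathcal E$ in this model that vanishes uniformly over LPs, or of a lower bound showing that $T^{-1/2}$ is unattainable.

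\medskip
\textbf{Stability of dual potentials}

Our main tool compares $R_\theta$ with $R_{\theta'}$ when the two objectives generate similar solutions. The function $R_\theta$ is a dual potential for the optimal transport of the noise to the vertices. \citet{delalande2023} control such potentials up to an additive constant, for compactly supported sources. Here the constant matters. It is fixed by the condition $\min R_\theta=0$, at a vertex that may hardly ever be observed, and this is the source of the exponent $q$.

\section{LP Optimality and Main Algorithm}

We begin with the geometry of the optimality condition. Norms are Euclidean, and $\Ball$ is the unit ball of $\R^n$. Let $\cB$ be a feasible basis and $\cN$ its complement. The corresponding vertex is optimal for $c$ whenever the reduced costs
\[
c_j-c_\cB^\top A_\cB^{-1}A_j,\qquad j\in\cN,
\]
are nonnegative. The reduced costs are the slacks of the dual LP. We call their largest Lipschitz constant the \emph{dual condition number}:
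\[
\chi(A,b)\coloneqq\max_{\cB\text{ feasible}}\ \max_{j\in\cN}\ \sqrt{1+\|A_\cB^{-1}A_j\|^2}.
\]

\begin{assumption}[Constraints]\label{as:lp}
Every $A$ has rank $m$, where $1\le m<n$. Every feasible region is nonempty and contained in $\Ball$, and $\chi(A,b)\le\chi$ for a given $\chi\in[2,\infty]$.
\end{assumption}

The value $\chi=\infty$ imposes no condition on the dual, and degenerate LPs are allowed. For comparison with \citet{sun2023}, entries in $[-1,1]$ and $\|A_\cB^{-1}\|\le\bar\sigma$ for all feasible bases give $\chi(A,b)\le\sqrt{1+m\bar\sigma^2}$.

\begin{assumption}[Objectives]\label{as:cost}
The objective follows \eqref{model}, and $\xi$ has a log-concave density $f$ that is positive on $\R^n$. The covariates lie in a compact set $\mathcal Z$ that spans $\R^d$, and
\[
\Theta^*\in\cK\coloneqq\{\Theta\in\R^{n\times d}:\|\Theta z\|\le\bT\text{ for all }z\in\mathcal Z\}.
\]
The learner knows $f$, $\mathcal Z$ and the numbers $0<\sigma\le\bT$.
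\end{assumption}

This covers Gaussian, centered Gumbel, logistic and Laplace noise, and the coordinates of $\xi$ may be dependent. The distribution of $(A,b,z)$ is arbitrary and unknown. Section~\ref{sec:disc} shows that knowledge of the noise cannot simply be dropped. Throughout, $K$ denotes a constant that depends only on $n$ and $f$ and may change from line to line.

Observing a vertex $x$ tells us that $c$ lies in the closed convex cone $C(x)\coloneqq\{c:R_c(x)=0\}$. The next lemma contains everything we use about these cones.

\begin{lemma}\label{lem:cone}
Under Assumption~\ref{as:lp}, let $x$ be a vertex with feasible basis $\cB$. Then $C(x)$ contains $\max\{m,n-m\}+1$ orthonormal vectors. It also contains the ball $1_\cN+\chi^{-1}\Ball$, where $1_\cN$ is the indicator vector of $\cN$.
\end{lemma}

An optimality cone can thus be thin in at most $\min\{m,n-m\}-1$ directions, and $\chi$ limits how thin it can be.

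\subsection{Likelihood-constrained suboptimality minimization}

For given constraints, let $P_\theta$ be the law of $x^*(\theta+\sigma\xi)$, so that $P_\theta(x)=\mathbb P(\theta+\sigma\xi\in C(x))$. A subscript $t$ refers to the constraints of sample $t$. The negative log-likelihood is
\[
L(\Theta)\coloneqq-\sum_{t=1}^T\log P_{t,\Theta z_t}(x_t^*).
\]
It is convex, because marginals of log-concave functions are log-concave \citep{prekopa1973}. \citet{fotakis2021} use the same convexity for coarse Gaussian data. Our estimator is
\begin{equation}\label{prog}
\begin{aligned}
\hat\Theta\in\argmin_{\Theta\in\cK}\ &\sum_{t=1}^T\max_{x\in X_t}\Big\{(\Theta z_t)^\top(x_t^*-x)-\frac\lambda2\|x\|^2\Big\}\\
\text{s.t. }\ &L(\Theta)\le\min_{\Theta'\in\cK}L(\Theta')+\zeta .
\end{aligned}
\end{equation}
To specify the parameters, let $f_{\max}=\max f$, $\ell=\log(f_{\max}/f)$ and $\kappa=n+\max_{\Ball}\ell$, and set
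\begin{equation}\label{params}
\lambda=\frac{\bT}{T},\qquad \delta=\frac1{4\kappa T^2},\qquad J=\Big(\frac{3\bT}{\sigma\delta}\Big)^{nd},\qquad \zeta=2+2\log(3TJ).
\end{equation}
Note that $\zeta\le Kd\log(eT\bT/\sigma)$ and that no parameter depends on $\chi$.

\begin{algorithm}[ht]
\caption{Likelihood-Constrained Suboptimality Minimization}\label{alg:off}
\begin{algorithmic}[1]
\Require $\mathcal D_{\mathrm{inv}}(T)$ and a new instance $(A,b,z)$ with feasible region $X$
\State Minimize $L$ over $\cK$
\State Solve the convex program \eqref{prog} to obtain $\hat\Theta$
\Ensure $\hat x=\argmin_{x\in X}\ (\hat\Theta z)^\top x+\frac\lambda2\|x\|^2$
\end{algorithmic}
\end{algorithm}

\subsection{Interpreting the formulation}

At a nondegenerate vertex, $P_\theta(x)$ is the probability that all reduced costs are nonnegative after the noise is added. The likelihood is therefore a soft version of the optimality margin of \citet{sun2023}, with the margin measured in units of the noise.

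The objective of \eqref{prog} is the suboptimality loss with a small quadratic regularization, as in \citet{li2025}. \citet{sun2023} point out that minimizing the suboptimality loss alone collapses to $\Theta=0$. Under the likelihood constraint, the same tendency becomes useful. Among the plausible parameters, it selects the one that promises the least improvement over the observed solutions. The policy then avoids rarely observed vertices that might be very costly. This form of pessimism goes back to apprenticeship learning \citep{syed2007}, and it has been combined with likelihood confidence sets in preference-based learning \citep{zhan2024}.

\section{Theoretical Analysis}

We now state the main result. For $s\ge0$, define
\[
q\coloneqq\max\big\{2,\ \min\{m,n-m\}-1\big\},\qquad
\phi(s)\coloneqq\min\big\{\chi^{q/2-1}s^{1/2},\ s^{1/q}\big\},\qquad
r(s)\coloneqq\sigma\phi(s)+\bT s,
\]
with $\phi(s)=s^{1/q}$ when $\chi=\infty$. The functions $\phi$ and $r$ are increasing and concave, and they vanish at zero. Let $\mathfrak M_T$ be the minimax value of $\E[\mathcal E(\hat x)]$. The infimum is over all learners that observe $\mathcal D_{\mathrm{inv}}(T)$. The supremum is over all $\mathcal Z$, $\Theta^*$ and distributions of $(A,b,z)$ that satisfy Assumptions~\ref{as:lp} and~\ref{as:cost}.

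\begin{theorem}\label{thm:main}
For all $1\le m<n$ and every mean-zero, positive, log-concave density $f$ on $\R^n$, there is a constant $K=K(n,f)$ such that for all $\chi\in[2,\infty]$, $0<\sigma\le\bT$ and $T\ge d\ge1$,
\[
\frac1K\,r\Big(\frac dT\Big)\ \le\ \mathfrak M_T\ \le\ K\,r\Big(\frac{d\log(eT\bT/\sigma)}{T}\Big).
\]
The same bounds hold for the minimax average regret of the online problem in Section~\ref{sec:online}.
\end{theorem}

The theorem follows from Propositions~\ref{prop:off}, \ref{prop:on} and~\ref{prop:low} below, and inverting $r$ gives the sample complexity in the abstract. With observed objectives, least squares achieves the same bound with $q=2$ (Appendix~\ref{app:ls}). The comparison has three consequences.

First, no structure on the dual is needed for consistency, even uniformly over all LPs of a given size. Second, when $\min\{m,n-m\}\ge4$, a uniform rate of $T^{-1/2}$ does require such structure. A bound on $\chi$ is enough, and it multiplies the sample size by $\chi^{q-2}$. This is a method-independent form of the conjecture of \citet{sun2023}. Third, the gap between the two problems is caused entirely by the noise. The slow term is proportional to $\sigma$, and $\bT$ enters only at the noiseless rate $d/T$.

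\subsection{From choice probabilities to suboptimality}

Let $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ be the squared Hellinger distance. Both upper bounds rest on the following inequality for a single LP.

\begin{proposition}\label{prop:comp}
Under Assumptions~\ref{as:lp} and~\ref{as:cost}, there is $K_0=K_0(n,f)\ge1$ such that for all $\theta,\theta'$ of norm at most $\bT$,
\[
\E_{x\sim P_\theta}\big|R_\theta(x)-R_{\theta'}(x)\big|\ \le\ K_0\,r\big(H^2(P_\theta,P_{\theta'})\big).
\]
\end{proposition}

Two objectives that generate similar solutions therefore agree on how far those solutions can be improved. This holds even if the objectives are far apart and the improving vertex is rarely seen.

The proof is a level-set iteration in the spirit of \citet{degiorgi1957}. Consider the set of costs on which $R_\theta-R_{\theta'}$, evaluated at the optimal vertex, is large. This set is a union of optimality cones. If its probability $p$ is concentrated where the noise density is high, then Lemma~\ref{lem:cone} forces it to have thickness $O(p^{1/q})$. A shift of the mean then moves a detectable amount of mass into it. If its probability is concentrated in the tails, then a dilation of the noise does so. The scale invariance $x^*((1+\mu)c)=x^*(c)$ lets us use both effects in one comparison.

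\subsection{Offline setting}

\begin{proposition}\label{prop:off}
Under Assumptions~\ref{as:lp} and~\ref{as:cost}, the policy of Algorithm~\ref{alg:off} satisfies $\mathcal E(\hat x)\le K\,r(\zeta/T)$ with probability at least $1-1/T$. The same bound holds in expectation.
\end{proposition}

The convexity of the likelihood constraint has a statistical role here as well as a computational one. It allows us to test the first-order condition of \eqref{prog} in the direction of $\Theta^*$. This bounds the decision loss by the quantity in Proposition~\ref{prop:comp}.

\subsection{Online setting}\label{sec:online}

In the online problem, an adversary chooses $(A_t,b_t,z_t)$ as a function of the past. The learner picks $\hat x_t\in X_t$ and then observes $x_t^*$, which is generated with fresh noise. The regret is $\sum_{t=1}^TR_{\Theta^*z_t}(\hat x_t)$. Algorithm~\ref{alg:on} maintains a log-concave density on $\cK$ and acts greedily on its mean. The update combines a tempered likelihood with the linear loss of \citet{barmann2017}. Tilting a posterior by a decision-related term follows \citet{zhang2022}.

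\begin{algorithm}[ht]
\caption{Online Tilted-Likelihood Algorithm}\label{alg:on}
\begin{algorithmic}[1]
\Require Step size $\eta$
\State Let $\pi_1$ be the uniform density on $\cK$
\For{$t=1,\dots,T$}
\State Let $\Theta_t$ be the mean of $\pi_t$, and play a solution $\hat x_t$ of $\mathrm{LP}(\Theta_tz_t,A_t,b_t)$
\State Observe $x_t^*$ and update
\[
\pi_{t+1}(\Theta)\ \propto\ \pi_t(\Theta)\,P_{t,\Theta z_t}(x_t^*)^{1/4}\exp\big(-\eta(\Theta z_t)^\top(x_t^*-\hat x_t)\big)
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:on}
Under Assumptions~\ref{as:lp} and~\ref{as:cost}, let $\tau=\zeta/T$, $K_1=(3+2(2e)^n)K_0$ and $\eta=\tau/(8K_1r(\tau))$. Then Algorithm~\ref{alg:on} has expected regret at most $KT\,r(\tau)$.
\end{proposition}

For $\chi=\infty$, the minimax regret is thus $\sigma d^{1/q}T^{1-1/q}+\bT d$ up to a logarithm. In contrast, it is bounded in $T$ when there is no noise.

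\subsection{Matching lower bound}

\begin{proposition}\label{prop:low}
In the setting of Theorem~\ref{thm:main}, $\mathfrak M_T\ge r(d/T)/K$, and every online algorithm has worst-case expected regret at least $T\,r(d/T)/K$. These bounds hold even when all samples share one nondegenerate feasible region. If $\chi=\infty$ and $q\ge3$, they remain true when each sample also reveals the optimal value and the dual prices $c_\cB^\top A_\cB^{-1}$.
\end{proposition}

The hard instance is a choice between one safe option and several risky ones. For $q\ge3$, the risky options load on $q$ noise factors, with loadings of order $\chi$ that surround the origin. Whichever way the factors move, some risky option benefits. An agent who sees $c$ therefore takes the safe option only when all $q$ factors are small, which has probability of order $\chi^{-q}$. The learner cannot exploit the factors, so the safe option may well be its best decision, but the data almost never show it.

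\section{Discussions}\label{sec:disc}

Does this obstruction arise in familiar LPs? It arises for shortest paths. Join a source to a sink by a direct edge, and also by a chain of $k$ stages with two parallel edges each. Give every edge independent standard Gaussian noise. Let the mean cost be $0$ on the chain and $\pm k/4$ on the direct edge. The best route through the chain has expected cost $-k/\sqrt\pi$. By Gaussian concentration, the direct edge is optimal with probability at most $e^{-k/50}$ under either sign. With $T\le e^{k/50}/2$ observed paths, the two data sets can be coupled to agree with probability at least $1/2$. Every learner then has expected excess loss at least $k/16$ under one of the signs. A single observed cost vector reveals the sign with probability at least $1-e^{-k^2/32}$.

Can the noise law be left unknown? Not without another assumption. With the single constraint $x_1+x_2=1$, the data reveal only the sign of $c_1-c_2$. Take $\sigma=1$ and mean-zero log-concave noise such that $\xi_1-\xi_2$ has median $M\ne0$, and let $\theta_1-\theta_2=-M$. The models $c=\theta+\xi$ and $c=-\theta-\xi$ both produce fair coin flips, and their best decisions are opposite.

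\medskip
\textbf{Concluding remarks.} Theorem~\ref{thm:main} gives the joint dependence of the minimax loss on $T$, $d$, $\sigma$, $\bT$ and $\chi$, up to one logarithm. It does not determine the dependence of $K$ on $n$. For standard Gaussian noise our upper-bound constants are $n^{O(n)}$, and the shortest path example shows that the sample size can be exponential in $n$. It would be useful to know which families of LPs admit polynomial sample sizes. We have also treated the convex programs and the log-concave integrals as exactly computable, and have not studied their numerical solution.

\appendix

\section{Proofs}

We write $|E|$ for the volume of a set $E$, and $f_\mu(g)=(1+\mu)^{-n}f(g/(1+\mu))$ for the density of $(1+\mu)\xi$. We use the following standard facts. A positive log-concave density is continuous and satisfies $f(g)\le Ke^{-a\|g\|_1}$ for some $a>0$. The Hellinger distance $H=H(P,P')$ is at least the total variation distance, and every event $S$ satisfies
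\begin{equation}\label{hell}
\big|\sqrt{P(S)}-\sqrt{P'(S)}\big|\le H,\qquad
\sum_{x\in S}|P(x)-P'(x)|\le H\big(\sqrt{P(S)}+\sqrt{P'(S)}\big).
\end{equation}
For $x\in X$, the function $\theta\mapsto R_\theta(x)$ is convex and subadditive, with $0\le R_\theta(x)\le2\|\theta\|$.

\subsection{Proof of Lemma~\ref{lem:cone}}

\begin{proof}
The cone $C(x)$ contains the row space of $A$, since those objectives are constant on $X$. It contains $e_j$ for $j\in\cN$, since $x_j=0$.

Fix $j\in\cN$. As $A_\cB$ is invertible, $e_j$ is not in the row space. Its component orthogonal to the row space is therefore a nonzero element of $C(x)$. After normalization, this component and an orthonormal basis of the row space give $m+1$ orthonormal vectors.

As $X$ is nonempty and bounded, no nonzero $x'\ge0$ has $Ax'=0$. By Gordan's theorem, the row space contains a strictly positive vector $w$. The vector $-w+\sum_{j\in\cN}w_je_j$ lies in $C(x)$, is nonzero, and is supported on $\cB$. After normalization, this vector and $\{e_j\}_{j\in\cN}$ give $n-m+1$ orthonormal vectors.

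Finally, every reduced cost of $1_\cN+u$ is at least $1-\chi(A,b)\|u\|$, which proves the last claim.
\end{proof}

We apply the lemma through two volume estimates. Put
\[
\alpha=2^{-n}|\Ball|,\qquad D=2+2\sqrt n,\qquad \nu(\rho)=\max\{\rho,1/\chi\}^q .
\]

\begin{lemma}\label{lem:vol}
For every vertex $x$, every $c\in\R^n$ and every $\rho\in(0,1]$:
\begin{itemize}
\item[(a)] $\displaystyle |C(x)\cap(c+D\Ball)|\ \ge\ \alpha\,\nu(\rho)\,\frac{|C(x)\cap(c+\rho\Ball)|}{|\rho\Ball|}$;
\item[(b)] $|\{w\in D\Ball:R_w(x)\le2\rho\}|\ \ge\ \alpha\,\nu(\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cone}, $C(x)$ contains a unit cube $Q$ spanned by $n-q$ orthonormal vectors. Let $E$ be a convex subset of a ball of radius $\rho'$. By Fubini's theorem, $|E+Q|$ is at least the $q$-dimensional volume of the projection of $E$ onto $Q^\perp$. That volume is at least $|E|/(2\rho')^{n-q}$. Hence
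\begin{equation}\label{cube}
|E+Q|\ge\alpha(\rho')^q\,|E|/|\rho'\Ball| .
\end{equation}
For (a), assume that $E=C(x)\cap(c+\rho\Ball)$ contains a point $c_0$, since otherwise there is nothing to prove. Apply \eqref{cube} to $E$ and, if $\chi<\infty$, to the ball $c_0+1_\cN+\chi^{-1}\Ball$. In both cases the sum with $Q$ lies in $C(x)\cap(c+D\Ball)$. For (b), the set in question contains both $\rho\Ball+Q$ and $1_\cN+\chi^{-1}\Ball+Q$, and \eqref{cube} applies again.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

We first show that shifting the cost by $v$ has a definite effect wherever $v^\top x^*$ changes over a short distance.

\begin{lemma}\label{lem:cross}
Let $U$ be an affine function on $\R^n$ with gradient $v$, and let $y\in\R$ and $\omega>0$. Define
\[
\psi(x)=\min\{1,\ (y+\omega-U(x))_+/\omega\},\qquad F(c)=\psi(x^*(c)).
\]
Then $F(c+v)\ge F(c)$ for almost every $c$. Moreover, for almost every $(c,w)$ such that $F(c)=1$ and $F(c+v+w)=0$,
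\[
\int_0^1\big[F(c+v+uw)-F(c+uw)\big]\,du\ \ge\ \frac{\omega}{2\|w\|}.
\]
\end{lemma}

\begin{proof}
The function $h(c)=\min_{x\in X}c^\top x$ is concave and $1$-Lipschitz. Let $h_k$ be its convolution with a smooth probability density supported in $k^{-1}\Ball$. Then $\|\nabla h_k\|\le1$ and $M\coloneqq-\nabla^2h_k\succeq0$. Also, $\nabla h_k\to x^*$ outside a finite union of hyperplanes.

Let $F_k=\psi\circ\nabla h_k$, and let $I$ be the indicator of $\{y<U(\nabla h_k)<y+\omega\}$. On any line with direction $e$, the function $F_k$ is locally Lipschitz, with derivative $I\,v^\top Me/\omega$ almost everywhere. In particular, $F_k$ is nondecreasing in the direction $v$. This gives the first claim in the limit.

Fix $s\in[0,1]$ and consider the segment $u\mapsto c+sv+uw$ for $u\in[0,1]$. On it, $\int_0^1w^\top Mw\,du\le2\|w\|$, because the integral is a difference of two values of $w^\top\nabla h_k$. Monotonicity along $v$ and the Cauchy--Schwarz inequality give
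\begin{align*}
\omega^2\big(F_k(c)-F_k(c+v+w)\big)_+^2
&\le\omega^2\big(F_k(c+sv)-F_k(c+sv+w)\big)^2\\
&\le\Big(\int_0^1I\,|v^\top Mw|\,du\Big)^2\le2\|w\|\int_0^1I\,v^\top Mv\,du .
\end{align*}
Integrating over $s$ turns the last integral into $\omega\int_0^1[F_k(c+v+uw)-F_k(c+uw)]\,du$. Now let $k\to\infty$ and use bounded convergence.
\end{proof}

For the rest of this subsection, we divide $\theta$, $\theta'$ and $\bT$ by $\sigma$, so that $\sigma=1$. The following quantities depend only on $n$ and $f$:
\[
N=n+\ell(0),\quad \Omega=\{\ell\le12N\},\quad \beta=\min_{\Omega+D\Ball}f,\quad
p_*=\frac{\alpha\beta}{2^{n+3}},\quad \Lambda=\frac{3N\,2^{n+3}f_{\max}}{\beta}.
\]
The set $\Omega$ is compact and convex, and it contains $0$. Hence $f_\mu\ge2^{-n}\beta$ on $\Omega+D\Ball$ for all $\mu\in[0,1]$.

Let $H\in(0,\sqrt2]$ be any upper bound on $H(P_\theta,P_{\theta'})$. It suffices to prove the proposition with this $H$. Put $s=16H^2/p_*$ and $\omega=\Lambda\phi(s)$. For $\mu\in[0,1]$, define
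\[
U_\mu(x)=(1+\mu)R_{\theta'}(x)-R_\theta(x),\qquad S(\mu,y)=\{x\text{ a vertex}:U_\mu(x)\le y\}.
\]
The function $U_\mu$ is affine, with gradient $(1+\mu)\theta'-\theta$. The set $S(\mu,y)$ grows as $y$ increases and as $\mu$ decreases.

\begin{lemma}\label{lem:double}
Let $16H^2\le p\le p_*$ and $\mu=4H/\sqrt p$. If $P_\theta(S(\mu,y))\ge p$, then $P_\theta(S(\mu,y+\omega))\ge2p$.
\end{lemma}

\begin{proof}
We first choose $\rho\in(0,1]$ such that
\begin{equation}\label{rho}
p\le p_*\nu(\rho),\qquad \rho\mu\le\phi(s).
\end{equation}
Let $u=p/p_*\in[s,1]$, so that $\mu=\sqrt{s/u}\le1$. If $u\le\chi^{-q}$, take $\rho=\phi(s)$. Otherwise take $\rho=u^{1/q}$. In that case $q\ge2$ gives
\[
\rho\mu=\sqrt s\,u^{1/q-1/2}\le\sqrt s\,\max\{s,\chi^{-q}\}^{1/q-1/2}=\phi(s).
\]

Write $S=S(\mu,y+\omega)$, and suppose that $P_\theta(S)<2p$. By \eqref{hell}, $P_{\theta'}(S)\le4p$. Take $\psi$ and $F$ from Lemma~\ref{lem:cross} with $U=U_\mu$. Since $\psi$ vanishes on the vertices outside $S$, \eqref{hell} also gives
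\begin{equation}\label{small}
\E_{P_{\theta'}}\psi-\E_{P_\theta}\psi\le H(\sqrt{2p}+\sqrt{4p})<\mu p .
\end{equation}
We derive the opposite inequality. Let $F_0(g)=F(\theta+g)$ and $F_1(g)=F((1+\mu)\theta'+g)$. Then $F_1\ge F_0$ almost everywhere by Lemma~\ref{lem:cross}. Scale invariance of $x^*$ gives $\E_{P_{\theta'}}\psi=\int F_1f_\mu$. Hence
\[
\E_{P_{\theta'}}\psi-\E_{P_\theta}\psi=I_1+I_2,\qquad I_1=\int(F_1-F_0)f_\mu\ge0,\qquad I_2=\int F_0\,(f_\mu-f).
\]
By convexity of $\ell$,
\[
\log\frac{f_\mu(g)}{f(g)}\ge-n\mu+\frac{\mu}{1+\mu}\big(\ell(g)-\ell(0)\big)\ge\mu\Big(\frac{\ell(g)}2-N\Big).
\]
Using $e^a-1\ge a$ and $\int F_0f\le2p$, we obtain
\begin{equation}\label{I2}
I_2\ge\frac\mu2\int F_0\,\ell f-2N\mu p .
\end{equation}
Let $E=\{g\in\Omega:F_0(g)=1\}$, and recall that $\mathbb P(F_0(\xi)=1)\ge p$.

\emph{Case 1: $\mathbb P(\xi\in E)\le p/2$.} With probability at least $p/2$, we have both $F_0(\xi)=1$ and $\ell(\xi)>12N$. So \eqref{I2} gives $I_2\ge N\mu p$, which contradicts \eqref{small}.

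\emph{Case 2: $\mathbb P(\xi\in E)>p/2$.} Then $|E|\ge p/(2f_{\max})$. Fix $g\in E$ and put $c=(1+\mu)\theta'+g$. The density of $(1+\mu)(\theta'+\xi)$ is at least $2^{-n}\beta$ on $c+D\Ball$. By Lemma~\ref{lem:vol}(a) and \eqref{rho}, the fraction of $w\in\rho\Ball$ with $F_1(g+w)>0$ is at most
\[
\frac1{\alpha\nu(\rho)}\sum_{x\in S}|C(x)\cap(c+D\Ball)|\le\frac{2^nP_{\theta'}(S)}{\alpha\beta\nu(\rho)}\le\frac12 .
\]
Apply Lemma~\ref{lem:cross} at $(\theta+g,w)$ for the other $w$. Averaging over $w\in\rho\Ball$ and integrating over $g\in E$ yields
\[
\int_{E+\rho\Ball}(F_1-F_0)\ge\frac{\omega|E|}{4\rho}.
\]
Since $f_\mu\ge2^{-n}\beta$ on $E+\rho\Ball$ and $\omega\ge\Lambda\rho\mu$, we get
\[
I_1\ge\frac{\beta\Lambda\mu p}{2^{n+3}f_{\max}}=3N\mu p .
\]
By \eqref{I2}, $I_2\ge-2N\mu p$. This again contradicts \eqref{small}.
\end{proof}

The next lemma takes over once the probabilities reach $p_*$.

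\begin{lemma}\label{lem:mid}
There is $K_2=K_2(n,f)>0$ with the following property. If $P_\theta(U_0\le y)\ge p_*$ and $P_{\theta'}(U_0\ge y')\ge p_*$, then $y'-y\le K_2H$.
\end{lemma}

\begin{proof}
Assume $y'>y$, and apply Lemma~\ref{lem:cross} with $U=U_0$ and width $y'-y$. The function $\Delta(g)=F(\theta'+g)-F(\theta+g)$ is nonnegative almost everywhere, and
\[
\int\Delta f=\E_{P_{\theta'}}\psi-\E_{P_\theta}\psi\le H .
\]
Choose $D'$ with $\mathbb P(\|\xi\|>D')\le p_*/2$, and let $\xi'$ be an independent copy of $\xi$. With probability at least $p_*^2/4$, both vectors lie in $D'\Ball$, $F(\theta+\xi)=1$ and $F(\theta'+\xi')=0$. On this event, Lemma~\ref{lem:cross} gives
\[
\int_0^1\Delta\big((1-u)\xi+u\xi'\big)\,du\ge\frac{y'-y}{4D'} .
\]
The density of $(1-u)\xi+u\xi'$ is at most $2^nf_{\max}$, which is at most $Kf$ on $D'\Ball$. Taking expectations over the event gives $p_*^2(y'-y)/(16D')\le K\int\Delta f\le KH$.
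\end{proof}

We now prove Proposition~\ref{prop:comp}.

\begin{proof}
\emph{Step 1: iteration.} We claim that for $16H^2\le p\le p_*$,
\begin{equation}\label{chain}
P_\theta\big(S(4H/\sqrt p,\,y)\big)\ge p\quad\Longrightarrow\quad P_\theta(U_0\le y+2^n\omega)\ge p_* .
\end{equation}
Let $p_j=2^jp$, $\mu_j=4H/\sqrt{p_j}$ and $y_0=y$. We maintain $P_\theta(S(\mu_j,y_j))\ge p_j$ until $p_j>p_*$. If this probability is already at least $2p_j$, put $y_{j+1}=y_j$. Otherwise put $y_{j+1}=y_j+\omega$ and use Lemma~\ref{lem:double}. The sets $S(\mu_j,y_j)$ are nested, and each step of the second kind adds a vertex. There are at most $2^n$ vertices, so $y_j\le y+2^n\omega$ throughout. Since $S(\mu_j,y_j)\subseteq S(0,y_j)$, the claim follows.

\emph{Step 2: fixing the additive constant.} Assume $s\le1$, and let $x^\circ$ be an optimal vertex for $\theta$. The vertex $x=x^*(\theta+\xi)$ satisfies
\begin{equation}\label{noise}
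R_\theta(x)=\theta^\top(x-x^\circ)\le\xi^\top(x^\circ-x)\le R_\xi(x^\circ)\le2\|\xi\| .
\end{equation}
We have $\nu(\phi(s))\ge s$, and $f\ge\beta$ on $D\Ball$. So Lemma~\ref{lem:vol}(b) gives
\[
P_\theta\big(R_\theta\le2\phi(s)\big)\ge\alpha\beta s\ge64H^2 .
\]
By \eqref{hell}, this event has $P_{\theta'}$-probability at least $16H^2$. On it, $2R_\theta-R_{\theta'}\le4\phi(s)$. Apply \eqref{chain} with $\theta$ and $\theta'$ exchanged and $p=16H^2$ to get
\begin{equation}\label{anchor}
P_{\theta'}\big(U_0\ge-4\phi(s)-2^n\omega\big)\ge p_* .
\end{equation}

\emph{Step 3: a tail bound.} Let $\Gamma=5\phi(s)+2^{n+1}\omega+K_2H$. Then $\Gamma\le K\phi(H^2)$, because $\phi$ is concave and $H\le\sqrt2\,\phi(H^2)$. We claim that for all $\mu\in(0,1]$,
\begin{equation}\label{tail}
P_{\theta'}\big(R_\theta\ge(1+\mu)R_{\theta'}+\Gamma\big)\le KH^2/\mu^2 .
\end{equation}
The event is $S(\mu,-\Gamma)$. Put $p=16H^2/\mu^2$. If $p>p_*$, the claim is trivial for $K\ge16/p_*$. Otherwise $s\le1$, so \eqref{anchor} holds. If the event had $P_\theta$-probability at least $p$, then \eqref{chain} would give $P_\theta(U_0\le-\Gamma+2^n\omega)\ge p_*$. Together with \eqref{anchor}, this contradicts Lemma~\ref{lem:mid}. So its $P_\theta$-probability is below $p$. By \eqref{hell}, its $P_{\theta'}$-probability is at most $25H^2/\mu^2$.

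\emph{Step 4: integration.} Let $V(x)$ be the least $\mu\in[0,1]$ with $R_\theta(x)\le(1+\mu)R_{\theta'}(x)+\Gamma$, and put $V(x)=1$ if there is none. Then
\[
(R_\theta-R_{\theta'})_+\le\Gamma+VR_{\theta'}+2\bT\,\mathbf 1\{R_\theta>2R_{\theta'}+\Gamma\}.
\]
By \eqref{tail},
\[
\E_{P_{\theta'}}V^{3/2}\le\int_0^\infty\tfrac32\sqrt\mu\,\min\{1,KH^2/\mu^2\}\,d\mu\le KH^{3/2}.
\]
Inequality \eqref{noise}, applied to $\theta'$, gives $\E_{P_{\theta'}}R_{\theta'}^3\le K$. So H\"older's inequality gives $\E_{P_{\theta'}}[VR_{\theta'}]\le KH$. Using \eqref{tail} with $\mu=1$ for the last term, we conclude that
\begin{equation}\label{oneside}
\E_{P_{\theta'}}(R_\theta-R_{\theta'})_+\le K\,r(H^2).
\end{equation}
Since $P_\theta\le2P_{\theta'}+2(\sqrt{P_\theta}-\sqrt{P_{\theta'}})^2$ and the integrand is at most $2\bT$, the same bound holds under $P_\theta$. Finally, \eqref{oneside} with $\theta$ and $\theta'$ exchanged bounds $\E_{P_\theta}(R_{\theta'}-R_\theta)_+$.
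\end{proof}

\subsection{Proof of Proposition~\ref{prop:off}}

Let $Q_\theta$ be the law of $x^*(\theta+\sigma(1+\delta)\xi)$, with $\delta$ as in \eqref{params}.

\begin{lemma}\label{lem:env}
If $\|\theta'-\theta\|\le\sigma\delta$, then $P_{\theta'}\le e^{\kappa\delta}Q_\theta$. In particular, both $H^2(P_{\theta'},Q_\theta)$ and the total variation distance between the two laws are at most $\kappa\delta$.
\end{lemma}

\begin{proof}
Let $w=(\theta'-\theta)/\sigma$. For any $g$, write $\frac g{1+\delta}=\frac1{1+\delta}(g-w)+\frac\delta{1+\delta}\cdot\frac w\delta$. Since $\ell$ is convex and nonnegative, $\ell(g/(1+\delta))\le\ell(g-w)+\delta\max_\Ball\ell$. Hence $f(g-w)\le e^{\kappa\delta}f_\delta(g)$, which proves the first claim. The others follow from $\sum_x\sqrt{P_{\theta'}Q_\theta}\ge e^{-\kappa\delta/2}$ and $\sum_x\min\{P_{\theta'},Q_\theta\}\ge e^{-\kappa\delta}$.
\end{proof}

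We now prove Proposition~\ref{prop:off}. The first part is the bracketing argument of \citet{wong1995}.

\begin{proof}
The set $\cK$ is a ball of radius $\bT$ for the norm $\max_{z\in\mathcal Z}\|\Theta z\|$. It therefore contains a $\sigma\delta$-net with at most $J$ points. Let $\bar H^2(\Theta)=\E\,H^2(P_{\Theta z},P_{\Theta^*z})$, where the expectation is over $(A,b,z)$.

We have $\E_{x\sim P}\sqrt{Q(x)/P(x)}\le e^{-H^2(P,Q)/2}$ for any two laws, and we apply this to the joint law of one sample. By Markov's inequality and a union bound, with probability at least $1-1/(3T)$ every net point $\Theta'$ satisfies
\[
\sum_{t=1}^T\log\frac{Q_{t,\Theta'z_t}(x_t^*)}{P_{t,\Theta^*z_t}(x_t^*)}\le2\log(3TJ)-T\,\E\,H^2(Q_{\Theta'z},P_{\Theta^*z}).
\]
Lemma~\ref{lem:env}, the triangle inequality for $H$ and $T\kappa\delta\le1$ then give
\[
L(\Theta^*)-L(\Theta)\le\zeta-\tfrac T2\bar H^2(\Theta)\qquad\text{for all }\Theta\in\cK .
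\]
On this event $\Theta^*$ is feasible for \eqref{prog}. Also $L(\hat\Theta)\le L(\Theta^*)+\zeta$, so $\bar H^2(\hat\Theta)\le4\zeta/T$.

Let $x^\lambda(\theta)$ minimize $\theta^\top x+\frac\lambda2\|x\|^2$ over $X$. It is the projection of $-\theta/\lambda$ onto $X$, so it is $(1/\lambda)$-Lipschitz in $\theta$. It also satisfies $R_\theta(x^\lambda(\theta))\le\lambda/2$. Define two functions of a sample $(x^*,A,b,z)$, both with values in $[0,2\bT]$:
\[
V_\Theta=R_{\Theta^*z}\big(x^\lambda(\Theta z)\big),\qquad W_\Theta=\big|R_{\Theta^*z}(x^*)-R_{\Theta z}(x^*)\big| .
\]
Moving $\Theta$ to its nearest net point changes each by at most $\bT/T$. For $Y\in[0,1]$ we have $\E e^Y\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-\E Y/2}$. Apply Markov's inequality and a union bound over the net. With probability at least $1-2/(3T)$, all $\Theta\in\cK$ satisfy
\begin{equation}\label{chernoff}
\E V_\Theta\le2\,\hat\E V_\Theta+K\bT\zeta/T,\qquad \hat\E W_\Theta\le2\,\E W_\Theta+K\bT\zeta/T,
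\end{equation}
where $\hat\E$ is the sample average.

Write $\theta_t=\Theta^*z_t$, $\hat\theta_t=\hat\Theta z_t$ and $\hat x_t=x_t^\lambda(\hat\theta_t)$. The $t$-th term of the objective in \eqref{prog} is differentiable in $\Theta z_t$, with gradient $x_t^*-\hat x_t$ at $\hat\theta_t$. The feasible set is convex and contains $\Theta^*$, so
\[
0\le\sum_{t=1}^T(\theta_t-\hat\theta_t)^\top(x_t^*-\hat x_t)
=\sum_{t=1}^T\big[R_{\theta_t}(x_t^*)-R_{\hat\theta_t}(x_t^*)+R_{\hat\theta_t}(\hat x_t)-R_{\theta_t}(\hat x_t)\big].
\]
Thus $\hat\E V_{\hat\Theta}\le\hat\E W_{\hat\Theta}+\lambda/2$. By \eqref{chernoff}, Proposition~\ref{prop:comp} and the concavity of $r$,
\[
\mathcal E(\hat x)=\E V_{\hat\Theta}\le4\,\E W_{\hat\Theta}+K\bT\zeta/T\le4K_0\,r(4\zeta/T)+K\bT\zeta/T\le K\,r(\zeta/T).
\]
The failure event has probability at most $1/T$, so it adds at most $2\bT/T$ to the expectation.
\end{proof}

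\subsection{Proof of Proposition~\ref{prop:on}}

We use a theorem of \citet{fradelizi1997}: a log-concave density $\varphi$ on $\R^n$ with mean $\bar\theta$ satisfies $\sup\varphi\le e^n\varphi(\bar\theta)$.

\begin{proof}
Fix a round $t$, and condition on the past and on $(A_t,b_t,z_t)$. Put $\theta=\Theta^*z_t$. Let $\theta'=\Theta z_t$, where $\Theta\sim\pi_t$ is independent of $x_t^*$. Write $\bar\theta=\E\theta'$ and $H^2=H^2(P_\theta,P_{\theta'})$.

\emph{Step 1: the greedy decision.} The function $G(\theta')=\E_{x\sim P_\theta}[R_{\theta'}(x)-R_\theta(x)]$ is convex, and $|G(\theta')|\le K_0r(H^2)$ by Proposition~\ref{prop:comp}. Since $\hat x_t$ is optimal for $\bar\theta$,
\[
\E R_{\theta'}(\hat x_t)=\E G(\theta')-G(\bar\theta)\le2\,\E G(\theta')-2\,\E G\Big(\frac{\theta'+\bar\theta}2\Big).
\]
If $z_t=0$, the left side is zero. Otherwise $\theta'$ has a log-concave density $\varphi$ on $\R^n$. The density of $(\theta'+\bar\theta)/2$ at $y$ is then
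\[
2^n\varphi(2y-\bar\theta)\le2^n\varphi(y)^2/\varphi(\bar\theta)\le(2e)^n\varphi(y).
\]
In both cases, $\E R_{\theta'}(\hat x_t)\le(2+2(2e)^n)K_0\,\E\,r(H^2)$. Define
\[
W=|R_\theta(x_t^*)-R_{\theta'}(x_t^*)|+R_{\theta'}(\hat x_t)\in[0,4\bT],\qquad V_t=R_\theta(\hat x_t)\in[0,2\bT].
\]
Concavity gives $r(H^2)\le r(\tau)(1+H^2/\tau)$. By the choice of $\eta$,
\begin{equation}\label{onestep}
2\eta\,\E W\le2\eta K_1\,\E\,r(H^2)\le\tfrac14(\tau+\E H^2).
\end{equation}

\emph{Step 2: a supermartingale.} Up to a factor that does not depend on $\Theta$, the update multiplies $\pi_t$ by
\[
Y_t(\Theta)=\Big(\frac{P_{\theta'}(x_t^*)}{P_\theta(x_t^*)}\Big)^{1/4}\exp\big(\eta(\theta-\theta')^\top(x_t^*-\hat x_t)\big).
\]
We have $(\theta-\theta')^\top(x_t^*-\hat x_t)\le W-V_t$. Since $\eta\le1/(8\bT)$, we also have $e^{2\eta(W-V_t)}\le1+4\eta W-\eta V_t$. The inequality $ab\le(a^2+b^2)/2$ and \eqref{onestep} yield
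\[
\E Y_t\le1-\tfrac14\E H^2+2\eta\,\E W-\tfrac\eta2V_t\le\exp\big(\tfrac\tau4-\tfrac\eta2V_t\big).
\]
Let $Z_t=\int\prod_{i\le t}Y_i\,d\pi_1$, so that $Z_t/Z_{t-1}=\int Y_t\,d\pi_t$. Then $Z_t\exp(\frac\eta2\sum_{i\le t}V_i-\frac{t\tau}4)$ is a nonnegative supermartingale that starts at one. With probability at least $1-1/T$,
\begin{equation}\label{mart}
\frac\eta2\sum_{t=1}^TV_t\le\frac\zeta4+\log T-\log Z_T .
\end{equation}

\emph{Step 3: a lower bound on $Z_T$.} The set $\cK'=\Theta^*+\frac{\sigma\delta}{2\bT}(\cK-\Theta^*)$ has $\pi_1$-mass at least $1/J$. Fix $\Theta\in\cK'$, so that $\|\Theta z_t-\Theta^*z_t\|\le\sigma\delta$ for all $t$. The product of the exponential factors in $Y_1,\dots,Y_T$ is then at least $1/e$.

Let $\varrho_t$ be the likelihood ratio that appears in $Y_t$. The conditional mean of $(1-\varrho_t)_+$ is a total variation distance, which is at most $2\kappa\delta$ by Lemma~\ref{lem:env}. Moreover, $(\prod_t\varrho_t)^{1/4}\ge1-\sum_t(1-\varrho_t)_+$. Average over $\cK'$ and apply Markov's inequality. This shows that $Z_T\ge1/(2eJ)$ with probability at least $1-4T\kappa\delta=1-1/T$.

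On both events, the right side of \eqref{mart} is at most $\zeta$. The regret is then at most $2\zeta/\eta=16K_1T\,r(\tau)$. The failure events add at most $4\bT\le4T\,r(\tau)$ to its expectation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}

\begin{proof}
\emph{Step 1: the LP.} Let $k=\min\{m,n-m\}-1$. Choose a finite $\chi'\in[2,\chi]$, with $\chi'=2$ if $q=2$. Put $\gamma=\chi'/(2\sqrt n)$ and $h=1/(2\chi')$. Define $a_0,\dots,a_{n-m}\in\R^{m-1}$ by
\[
a_0=0,\qquad a_j=e_j\quad(1\le j\le k),\qquad a_j=-(e_1+\dots+e_k)\quad(j>k).
\]
The $n$ nonnegative variables are $u_0,\dots,u_{n-m}$ and $y_1,\dots,y_{m-1}$. The $m$ constraints are
\[
\sum_ju_j=h,\qquad y-\gamma\sum_ju_ja_j=2\gamma h\,\mathbf 1 .
\]
Every feasible point has $y_i\in[\gamma h,3\gamma h]$, so its norm is at most $h+3\gamma h\sqrt n\le1$. The vertices are given by $u=he_j$, and they are nondegenerate. The edge directions have squared length $2+\gamma^2\|a_j-a_i\|^2\le2+2n\gamma^2\le(\chi')^2$. Hence $\chi(A,b)\le\chi'$.

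Let the mean cost be $\pm\vartheta$ on $u_0$ and zero on the other variables. Write $P_\pm$ for the two laws of the optimal vertex. The suboptimalities of a feasible point under the two signs are $\vartheta u_0$ and $\vartheta(h-u_0)$, and they sum to $\vartheta h$.

\emph{Step 2: the information in one sample.} Suppose that $\vartheta=\tau\sigma$ with $\tau\le1$. Split $\xi$ into the coordinates $\xi_0,\dots,\xi_{n-m}$ for $u$ and the vector $\xi_y$ for $y$, and put
\[
W=\min_{j\ge1}\big(\xi_j+\gamma a_j^\top\xi_y\big).
\]
Almost surely, vertex $0$ is optimal exactly when $W-\xi_0>\pm\tau$, and otherwise the optimal vertex is the minimizer in $W$. The two signs therefore give the same vertex unless $|W-\xi_0|\le\tau$.

For $k\ge1$ and $g\in\R^k$, we have $\min\{g_1,\dots,g_k,-\sum_ig_i\}\le-\|g\|_\infty/k$. Hence
\[
W\le\sum_{j\ge1}|\xi_j|-\frac\gamma k\max_{i\le k}|\xi_{y,i}|,
\]
where the last term is absent if $k=0$. Now use $f(g)\le Ke^{-a\|g\|_1}$. The integral of $e^{-a|\xi_0|}$ over $|\xi_0-W|\le\tau$ is at most $K\tau e^{aW/2}$. Integrating over the remaining coordinates gives
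\begin{equation}\label{rare}
\mathbb P(|W-\xi_0|\le\tau)\le K\tau(\chi')^{-k}.
\end{equation}
Letting $\rho\downarrow0$ in Lemma~\ref{lem:vol}(b) shows that $|C(x)\cap D\Ball|\ge\alpha(\chi')^{-q}$. The density of $c/\sigma$ is at least $1/K$ on $D\Ball$, so $P_\pm(x)\ge(\chi')^{-q}/K$ for every vertex $x$. Therefore
\begin{equation}\label{info}
H^2(P_+,P_-)\le\sum_x\frac{(P_+(x)-P_-(x))^2}{P_+(x)+P_-(x)}\le K\tau^2(\chi')^{q-2k}\le K\tau^2(\chi')^{-q}.
\end{equation}
The last step uses that either $q=k$, or $q=2$ and $\chi'=2$.

\emph{Step 3: Assouad's method} \citep{tsybakov2009}. Let $\mathcal Z=\{0,e_1,\dots,e_d\}$, and let $z=e_i$ with probability $p\le1/d$ for each $i$. Give the $d$ columns of $\Theta^*$ independent uniform signs in the construction above. Flipping one sign changes the law of the data by at most $\sqrt{Tp\,H^2(P_+,P_-)}$ in total variation. If this is at most $1/2$, every learner loses at least $\vartheta h/4$ on average at each $z=e_i$. Thus
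\[
\mathfrak M_T\ge\frac{dp\,\vartheta}{8\chi'}.
\]

First take $p=1/(8T)$, $\vartheta=\bT$ and $\chi'=2$. Since $H^2\le2$, we get $\mathfrak M_T\ge\bT d/(128T)$.

Next take $p=1/d$ and write $s=d/T$. Put $\chi'=\min\{\chi,2s^{-1/q}\}$ if $q\ge3$, and $\chi'=2$ otherwise. Let $\tau=\sqrt{s(\chi')^q}/K$. For large $K$ we have $\tau\le1$, and \eqref{info} gives the required total variation bound. Hence
\[
\mathfrak M_T\ge\sigma\sqrt s\,(\chi')^{q/2-1}/K\ge\sigma\phi(s)/K .
\]
The two bounds together give $\mathfrak M_T\ge r(d/T)/K$.

An online algorithm run on i.i.d.\ data defines a policy in each round. Using one of these policies at random gives an offline learner whose expected excess loss is the expected average regret. This proves the online bound.

\emph{Step 4: richer observations.} The first bound in Step 3 uses only $H^2\le2$, so it holds for any feedback. For the second, let $\chi=\infty$, $q=k\ge3$ and $\tau=1$. The integration that gave \eqref{rare} also gives
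\[
\mathbb P(W-\xi_0\ge-1)\le\E\,e^{a(W-\xi_0+1)/2}\le K(\chi')^{-q}.
\]
Outside this event, $u_0$ is nonbasic under both signs. The two signs then give the same basis and the same basic costs, and hence the same optimal value and dual prices. Flipping one sign thus changes the law of the data by at most $K(\chi')^{-q}/s$. Taking $\chi'=Ks^{-1/q}$ with $K$ large gives the lower bound $\sigma s^{1/q}/K$.
\end{proof}

\section{Additional Discussions}

\subsection{The benchmark with observed objectives}\label{app:ls}

We record the standard bound for contextual LP in our notation. Let $\tilde\Theta$ minimize $\sum_t\|c_t-\Theta z_t\|^2$ over $\cK$. Let $\Pi$ be the orthogonal projection onto the subspace $\{(\Theta z_t)_{t\le T}:\Theta\in\R^{n\times d}\}$. Projection onto a convex set is nonexpansive, so
\[
\E\sum_{t=1}^T\|(\tilde\Theta-\Theta^*)z_t\|^2\le\sigma^2\,\E\|\Pi(\xi_t)_{t\le T}\|^2\le\sigma^2d\,\E\|\xi\|^2 .
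\]
The first inequality in \eqref{chernoff} holds, by the same proof, for the functions $\|(\Theta-\Theta^*)z\|\in[0,2\bT]$. Also, $R_\theta(x^*(\theta'))\le2\|\theta-\theta'\|$. The policy $x^*(\tilde\Theta z)$ therefore has expected excess loss at most
\[
K\Big(\sigma\sqrt{d/T}+\bT\,\zeta/T\Big)
\]
for all $m$, $n$ and $\chi$.

\end{document}
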